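# A Sharp Threshold for One-Pass Simulation of Correlated Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

A one-pass algorithm simulates a random field vertex by vertex without consulting the covariances of vertices it has not yet reached. We ask how much dependence such algorithms can produce. Let the common marginal be symmetric and non-Gaussian with unit variance, and let $\rho$ be its largest possible correlation with a normal variable, so that $\rho^2=2/\pi$ for fair signs. Consider sufficiently diffuse correlation matrices (bounded norm, small partial covariances, boundedly many layers) in which no vertex has multiple correlation above $\rho$ with its predecessors. We give an error-feedback algorithm that matches all of them exactly, after an arbitrarily small fixed shrinkage. Under a further condition on the marginal, which fair signs and the uniform law satisfy, no one-pass algorithm improves on $\rho$. For these marginals, the Gram matrix of $N$ independent uniform unit vectors in $\mathbb R^d$ has a sharp threshold for exact one-pass simulation at $N/d=\rho^2$. Moreover, the best one-pass algorithm handles a fraction $\exp\{-(\rho^2-1-\log\rho^2+o(1))N^2/4\}$ of all $N\times N$ correlation matrices.

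**Index Terms**

Simulation, Random field, Covariance matching, Marginality, Error feedback, Gaussian copula.

## I. Introduction

Many simulation problems specify a random field only through its marginals and covariances. Kouritzin, Newton and Wu [1], [2] meet such specifications in a single pass through the vertices. In [1] they prove that their *quick simulation fields* have the marginality property. They also ask which covariances their algorithm handles, and whether it misses some that a random field can have.

The same questions apply to every algorithm whose output on the first $n$ vertices depends only on the covariances among those vertices. We call these *one-pass rules*. They include the Gaussian copula, or NORTA, method [3], [4], the linear and generalized linear conditional families [5], [6], and any other method with the marginality property. The following example shows that this whole class has limits.

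**Example I.1.** *Let $X_1,\dots,X_4$ be uncorrelated fair signs. Ask for a fifth sign with covariance $s_i/2$ with $X_i$, where $s_i=\pm1$. Then $E(X_5-\frac12\sum s_iX_i)^2=0$, which forces*
$$X_1X_2X_3X_4=-s_1s_2s_3s_4 .$$
*The uniform law subject to this parity constraint meets the request, so every choice of $s$ is feasible. However, a one-pass rule fixes the law of $X_1,\dots,X_4$ before it sees $s$. No such rule handles both $s=(1,1,1,1)$ and $s=(1,1,1,-1)$.*

Ghosh and Henderson [7] tested NORTA on uniformly random correlation matrices and found that it rarely succeeds in high dimension. For fair signs, Avis, Devroye and Deza [8] used the Gaussian construction to show that at least a fraction $(2/\pi)^{N(N-1)/2}\approx e^{-0.226N^2}$ of correlation matrices is feasible. The feasible fraction is now known to tend to one [9]. This leaves the question of what can be done in one pass.

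The answer depends on the multiple correlation $R_n$ of vertex $n$ with its predecessors. For fair signs, our results are as follows.

1) A single rule matches, up to an arbitrarily small fixed shrinkage, all sufficiently diffuse covariances with $R_n^2\le 2/\pi$. The hypotheses are deterministic and no constant depends on the number of vertices. The number $2/\pi$ cannot be increased.

2) For random Gram matrices, the threshold for exact one-pass simulation is $N/d=2/\pi\approx0.637$. The Gaussian copula stops at $0.158$.

3) The best one-pass rule handles a fraction $e^{-(c+o(1))N^2}$ of all correlation matrices, where $c=\frac14(\frac2\pi-1+\log\frac\pi2)\approx0.022$. By [9], this is also its share of the feasible ones.

The construction works for every symmetric, non-Gaussian marginal with unit variance. Optimality needs the tangent condition of Section IV. We do not treat asymmetric marginals.

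Several ingredients have precedents. Feeding back quantization error is the principle of error diffusion [10]. In the two-layer case, the constant $\sqrt{2/\pi}$ is familiar from the Gale–Berlekamp switching game [11]. Removing the linear Hermite term and expanding in graphs are techniques used in universality proofs for approximate message passing [12], [13]. Those proofs control empirical averages, whereas exact matching requires us to control the covariance in operator norm. Lemma III.1 a) is a graph-sum bound of the kind proved in [14], and our final correction uses Krivine's series inversion [15].

Section II gives the definitions and quoted results. Section III constructs the algorithm and proves that it works. Section IV proves optimality and treats random covariances.

## II. Notation and Background

*Probabilistic Setup:* The vertices are $1,\dots,N$, in simulation order. Each has marginal $\nu$, a symmetric, non-Gaussian law with variance one. Let $G$ be standard normal and let $T$ be an odd nondecreasing function with $T(G)\sim\nu$. Set
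$$\rho=E[G\,T(G)]\in(0,1).$$
We write $H_j$ for the orthonormal Hermite polynomials, $\|f\|_\gamma^2=Ef(G)^2$, $\|\cdot\|$ for the operator norm, and $|\cdot|$ for the Euclidean norm of a vector or tensor. The leading $n\times n$ corner of $C$ is $C[n]$.

*Problem Statement:* We want the largest possible domain in the following definition.

**Definition II.1.** *A **one-pass rule** consists of a Borel set $\mathcal D$ of correlation matrices, closed under taking leading corners, and a law $\Pi_C$ for each $C\in\mathcal D$, such that:*

1) *$\Pi_C$ has marginals $\nu$ and covariance $C$;*
2) *the first $n$ coordinates under $\Pi_C$ have law $\Pi_{C[n]}$.*

Equivalently, the conditional law of $X_n$ given its predecessors depends only on $C[n]$. Hidden variables and unlimited computation are allowed.

*Diffuse Covariances:* Write a positive definite correlation matrix as $C=MM^{\mathsf T}$, where $M$ is lower triangular with positive diagonal. Put $m_n=(M_{nk})_{k<n}$ and $R_n=|m_n|$. Then $R_n^2$ is the fraction of the variance of $X_n$ explained by linear regression on $X_1,\dots,X_{n-1}$.

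**Definition II.2.** *$C$ is **$(K,L,\tau,\eta)$-diffuse** if:*

1) *$\|C\|\le K$;*
2) *$\left|\sum_{k\le n}M_{uk}M_{vk}\right|\le\eta$ for all $n$ and all $u\ne v$;*
3) *the vertices split into at most $L$ intervals, called layers, on each of which the strictly lower triangular part of $M$ has norm at most $\tau$.*

The sum in 2) is the covariance of the linear predictors of $X_u$ and $X_v$ from the first $n$ vertices. Each pair is thus weakly correlated, but a vertex may depend strongly on its past as a whole.

**Example II.1.** *Let $O$ be an orthogonal matrix whose entries, and whose partial inner products between distinct rows, are at most $\eta$ in absolute value. Let $M$ be block bidiagonal, with $L$ diagonal blocks $I,I/\sqrt2,\dots,I/\sqrt2$ and subdiagonal blocks $O/\sqrt2$. Then $C$ is $(3,L,0,\eta)$-diffuse and $R_n^2\le1/2$. Its least eigenvalue tends to zero as $L$ grows.*

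*Random Covariances:* For $N<d$, let $P_{N,d}$ be the law of the Gram matrix of $N$ independent uniform unit vectors in $\mathbb R^d$. The case $d=N+1$ is the uniform law on correlation matrices; see [16]. By Gram–Schmidt, the rows $m_n$ are independent, and $m_n$ is distributed as $n-1$ coordinates of a uniform unit vector. Hence $m_n$ has density proportional to $(1-|m|^2)^{(d-n-1)/2}$ on the unit ball, $R_n^2$ is Beta$(\frac{n-1}2,\frac{d-n+1}2)$, and
$$Ee^{\langle m_n,w\rangle}\le e^{|w|^2/(2d)}.\tag{1}$$

*Cumulants:* For a variable $U$ with all moments, the Appell polynomials ${:}U^j{:}$ are defined by the formal series $\sum_j{:}U^j{:}\,t^j/j!=e^{tU}/Ee^{tU}$. Their coefficients are polynomials in the moments of $U$, and ${:}G^j{:}=\sqrt{j!}\,H_j(G)$. The following diagram formula is from [17].

**Proposition II.1.** *Let $q\ge2$, and form a table whose $i$th row holds $j_i$ copies of $U_i$. The joint cumulant of ${:}U_1^{j_1}{:},\dots,{:}U_q^{j_q}{:}$ is a sum over the partitions of the table that connect all rows and have no cell inside a single row. Each partition contributes the product of the joint cumulants of its cells.*

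We also use four classical facts.

- (Nash-Williams and Tutte; see [18].) A multigraph has two edge-disjoint spanning trees if every partition of its vertices into $p$ parts is crossed by at least $2(p-1)$ edges.
- (Strassen [19].) If $EU=EX$ and $E(U-t)_+\le E(X-t)_+$ for all $t$, then some coupling has $E[X\mid U]=U$.
- (Urysohn; see [20].) A compact convex set has volume at most that of the ball whose radius is the spherical average of its support function.
- (See [21].) For Hilbert-valued polynomials of bounded degree in independent standard normals, the $L^p$ norms, $2\le p<\infty$, are equivalent and control those of the derivatives. The constants are dimension-free. Polynomials are dense in the Gaussian Sobolev spaces.

## III. Regularity of Error-Feedback Fields

**Theorem III.1.** *Let $\nu$ be symmetric and non-Gaussian with unit variance, and let $0<\delta<1$ and $K\ge1$. There is a $\tau>0$ with the following property. For every $L$ there are an $\eta>0$ and a one-pass rule whose domain contains*
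$$(1-\delta)C+\delta I$$
*for every $(K,L,\tau,\eta)$-diffuse $C$, of any size, with $\max_nR_n\le\rho$.*

**Remark III.1.** *In a Gaussian copula with diffuse covariance, the residuals $T(G_n)-\rho G_n$ act as added white noise of variance $1-\rho^2$. The whole spectrum must then lie essentially above $1-\rho^2$. We instead make each residual part of the innovation seen by later vertices, so only the innovation variances $1-R_n^2$ need to be this large.*

*The Algorithm:* Form the layers greedily, opening a new one only when condition 3) of Definition II.2 would otherwise fail. That condition passes to subintervals, so at most $L$ layers result. The layer of vertex $n$ depends only on $C[n]$.

Let $\Theta$ be $M$ with its diagonal blocks, one per layer, set to zero. Let $\theta_n\le\rho$ be the length of row $n$ of $\Theta$, and put
$$s_n=\sqrt{1-\theta_n^2/\rho^2},\qquad\sigma_n=\sqrt{1-\theta_n^2},\qquad\Sigma=\operatorname{diag}(\sigma_n).$$
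Then
$$\|\Theta\|\le2\sqrt K,\qquad\|M-\Theta-\Sigma\|\le2\tau,\qquad|\Theta_{uk}|\le\frac{2\eta}{\sqrt{1-\rho^2}}.\tag{2}$$
The second bound uses $0\le\sigma_n^2-M_{nn}^2\le\tau^2$. The third holds because $M_{uk}M_{kk}$ is a difference of two sums in Definition II.2.

Fix a finite linear combination $g$ of $H_3,H_5,\dots$ with $\|g\|_\gamma=1$. With independent standard normals $\xi_n$, compute in order
$$Z_n=\rho^{-1}(\Theta Y)_n+s_n\xi_n,\qquad Y_n=\frac{\rho s_n\xi_n+\sqrt{1-\rho^2}\,g(Z_n)}{\sigma_n}.\tag{3}$$
These are odd polynomials in $\xi$ of degree at most $D=(\deg g)^L$, and they satisfy
$$\rho Z+\sqrt{1-\rho^2}\,g(Z)=(\Theta+\Sigma)Y.\tag{4}$$
We will choose $g$ so that the left side approximates $T(Z)$. The main task is to show that $Y$ has covariance close to $I$.

A *network* is a connected finite multigraph with two marked vertices $s,t$, possibly equal, and a matrix $A_e$ on each edge $e=(e^-,e^+)$. Loops are allowed. The *degree* of a vertex counts its non-loop edges and its marks, and we require every degree to be even. The value of the network is the matrix
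$$\mathcal N_{nm}=\sum_{i:\ i(s)=n,\ i(t)=m}\ \prod_eA_e\big(i(e^-),i(e^+)\big),$$
where $i$ runs over labellings of the network's vertices by $1,\dots,N$.

**Lemma III.1.** *a) Every network has $\|\mathcal N\|\le\prod_e\|A_e\|$.*

*b) Suppose there are $k$ edges and at least two vertices, all degrees are at least four, and $\|A_e\|\le\kappa$ for all $e$, where $\kappa\ge1$. If all entries of the non-loop matrices are at most $\epsilon$ in absolute value, then $\|\mathcal N\|\le\epsilon\kappa^k$.*

*Proof:* We use induction on the number of vertices. Part a) is clear for one vertex. Otherwise add an auxiliary edge $st$. Every cut of the enlarged graph has positive even size.

Suppose all cuts have size at least four. A partition into $p\ge2$ parts is then crossed by at least $2p-1$ original edges. So the original graph contains two edge-disjoint spanning trees $\mathcal T_1,\mathcal T_2$ and at least one further non-loop edge. Bound each edge outside the trees by its largest absolute entry. For unit vectors $b,b'$, Cauchy–Schwarz bounds what remains of $b^{\mathsf T}\mathcal Nb'$ by
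$$\Big(\sum_ib_{i(s)}^2\prod_{e\in\mathcal T_1}A_e^2\Big)^{1/2}\Big(\sum_i(b'_{i(t)})^2\prod_{e\in\mathcal T_2}A_e^2\Big)^{1/2},$$
with the entries evaluated at $i$. Summing each tree from its leaves to its root gives at most $\prod_{e\in\mathcal T_1\cup\mathcal T_2}\|A_e\|$. This proves both parts in this case.

Now suppose some cut has two edges. If one is the auxiliary edge and the other is $e$, then $\mathcal N=\mathcal N_1A_e\mathcal N_2$, up to transposes, for two smaller networks. If both are original edges $e,e'$, the side not containing $s,t$ is connected, because each of its components has positive even boundary. That side is a network $\mathcal N_1$, marked at the ends of $e,e'$. Replace it and these two edges by one edge carrying $A_e\mathcal N_1A_{e'}$.

In either case a) follows by induction. The degrees in $\mathcal N_1$ are unchanged. Under the hypotheses of b), $\mathcal N_1$ therefore has at least two vertices, since a single vertex would have degree two. Apply b) to $\mathcal N_1$ and a) to the rest. ■

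In the next two lemmas, $K,L,\tau,g$ are fixed. Limits are taken along an arbitrary sequence of diffuse matrices with $\max R_n\le\rho$ and $\eta\to0$. Their sizes are unrestricted.

**Lemma III.2.** *a) Each moment of $Z_n$ converges to that of $G$, uniformly in $n$.*

*b) For each fixed odd $j$, the joint covariance matrix of all the variables $\xi_n,H_3(Z_n),H_5(Z_n),\dots,H_j(Z_n)$, $n\le N$, is $I+o(1)$ in operator norm. In particular, $\|\operatorname{Cov}(Y)-I\|\to0$.*

*Proof:* Call a matrix *bounded* if its norm is $O(1)$, and *flat* if in addition its entries are uniformly $o(1)$. Call $\xi_n$ and ${:}Z_n^j{:}$, for odd $j\ge3$, *basic variables*. We induct on the number of layers.

Assume a) and b) for the first $l$ layers. For $u$ beyond layer $l$, put
$$W_u^l=\rho^{-1}\sum_{k\text{ in the first }l\text{ layers}}\Theta_{uk}Y_k .$$
By b), (2) and Definition II.2, $\operatorname{Cov}(W^l)$ is a bounded diagonal matrix plus a flat matrix with zero diagonal. For $n$ in layer $l+1$ we have $Z_n=W_n^l+s_n\xi_n$. Hence $\operatorname{Var}Z_n=1+o(1)$, and $\operatorname{Cov}(Z)$ is bounded on the first $l+1$ layers. By a), for $k$ in the first $l$ layers,
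$$Y_k=a_k\xi_k+\sum_{j\text{ odd}}c_{kj}\,{:}Z_k^j{:},\qquad a_k,c_{kj}=O(1),\quad c_{k1}=o(1).\tag{5}$$
All the variables involved are odd functions of $\xi$, so their joint cumulants of odd order vanish.

*Claim.* Consider a joint cumulant of even order $q\ge4$. Suppose its arguments have the form $W_u^l$, except that one may be a basic variable of fixed type from a fixed layer among the first $l$. As a function of its $q$ indices, the cumulant is a sum of $O(1)$ graph sums, each with these properties:

- The graph is connected. It has $q$ leaves, which carry the indices and are each joined to an inner vertex. The labels of inner vertices are summed.
- All edge matrices are bounded. The non-loop ones are flat, except possibly the edge at the basic leaf.
- Inner degrees are even. Either all are at least four, or some loop has norm $o(1)$.

We prove the claim by induction on $l$. It is trivial for $l=0$, as $W^0=0$. For $l\ge1$, write $W_u^l$ as $W_u^{l-1}$ plus the contribution of layer $l$, insert (5), and expand multilinearly.

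Each argument that selects layer $l$ creates a new inner vertex $k$. This vertex is joined to its leaf by the flat matrix $\Theta/\rho$, and it carries its coefficient from (5) as a loop. Its row in the table is $\xi_k$ or $j$ copies of $Z_k$. A basic argument in layer $l$ creates a vertex in the same way, joined to its leaf by the identity. Every other argument is a row of length one, attached to its leaf. Apply Proposition II.1 to this table.

The $\xi_k$ of layer $l$ are Gaussian and independent of the earlier layers. A cell of size at least four therefore vanishes if it contains one of them, and otherwise each $Z_k$ in it may be replaced by $W_k^{l-1}$. Expand such a cell by the claim for $l-1$, and attach its leaves to the corresponding vertices.

A cell of size two gives an edge carrying a covariance matrix. It cannot join two rows of length one, since the partition is connected and $q\ge4$. The nonzero possibilities are:

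- $Z_k$ with $W_u^{l-1}$, which is flat because $u\neq k$;
- $Z_k$ with an earlier basic variable, which is bounded;
- $Z_k$ with $\xi_{k'}$ from layer $l$, which is diagonal;
- $Z_k$ with $Z_{k'}$, which is diagonal plus flat.

Split the last kind into its two terms. Then merge the endpoints of all these diagonal edges, turning them into loops. Degrees were even before merging and remain so.

A vertex formed from two or more new vertices has at least two edges to leaves. It has a third non-loop edge, because the graph is connected and $q\ge4$. Its degree is thus at least four. An unmerged new vertex has a row of $j$ copies of $Z_k$, since a row $\xi_k$ is always merged. No cell lies inside that row, so the vertex has degree $j+1$. This is at least four unless $j=1$, and then the vertex carries the loop $c_{k1}=o(1)$. The claim is proved.

We now treat layer $l+1$. Below, a network with a loop of norm $o(1)$ is negligible by Lemma III.1 a). The other networks with at least two vertices are negligible by Lemma III.1 b).

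For even $q\ge4$, the $q$th cumulant of $Z_n$ equals that of $W_n^l$. Identify all leaves in the claim to one vertex $s=t$. The cumulant becomes a sum of diagonal entries of negligible networks. This gives a).

Next take ${:}Z_n^j{:}$, with odd $j\ge3$ and $n$ in layer $l+1$, and a basic variable $A_m$ from an earlier layer. By Proposition II.1, their covariance is the joint cumulant of $j$ copies of $W_n^l$ and $A_m$. In each graph of the claim, identify the $j$ leaves to a vertex $s$, delete the basic leaf, and mark its neighbor as $t$. The covariance matrix is then a sum of negligible networks times bounded matrices, so it is $o(1)$. The $\xi_m$ of layer $l+1$ are uncorrelated with ${:}Z_n^j{:}$ by the same formula, and they are independent of the earlier layers.

Finally take ${:}Z_n^j{:}$ and ${:}Z_m^{j'}{:}$, both basic and in layer $l+1$. Expand their covariance as above, with marked vertices $s,t$ for the two rows. If no diagonal edge is selected, $s$ and $t$ have degrees $j+1$ and $j'+1$, and the network is negligible. Otherwise $s$ and $t$ merge, and the network is still negligible if some cell has size at least four. Only pairings with all edges diagonal remain, because the flat part has zero diagonal. They contribute
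$$1_{\{j=j'\}}\,j!\,\operatorname{diag}\big((\operatorname{Var}Z_n)^j\big).$$

Thus b) holds with ${:}Z_n^j{:}/\sqrt{j!}$ in place of $H_j(Z_n)$. By a), these differ by a combination of $Z_n,{:}Z_n^3{:},\dots$ with uniformly $o(1)$ coefficients. Each of those families has bounded covariance, so b) follows. ■

The output must have law $\nu$, so we need to pass from polynomials to other functions.

**Lemma III.3.** *If $e$ is odd and smooth, and all its derivatives have polynomial growth, then*
$$\limsup\|\operatorname{Cov}(e(Z))\|^{1/2}\le(2+2\sqrt K/\rho)\,\|e\|_\gamma .$$

*Proof:* Derivatives of random variables are taken with respect to $\xi$. Each $Z_n$ has bounded degree and variance, so each fixed moment of $|\nabla^aZ_n|$ is $O(1)$.

Let $S$ be a tensor-valued polynomial of bounded degree. Write $\nabla^aZ_n\cdot S$ for any fixed contraction over at least one index. We first show that
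$$\sum_nE|\nabla^aZ_n\cdot S|^2=O(E|S|^2).\tag{6}$$
The family $(\xi_n)$ has this property. It is preserved by sums and by bounded matrices acting on the index $n$. It is also preserved by applying $g$. Indeed, each term in the chain rule for $\nabla^ag(Z_n)\cdot S$ is at most some $|\nabla^{a'}Z_n\cdot S|$ times a factor with bounded moments. Cauchy–Schwarz and the equivalence of the $L^4$ and $L^2$ norms then apply. So (6) follows from (3), layer by layer.

Let $\varphi$ be smooth with derivatives of polynomial growth. Put $J=2D$ and
$$\Lambda=\max_n\max_{1\le j\le J}\|\varphi^{(j)}(Z_n)\|_{L^4}.$$
We next show that
$$\|\operatorname{Cov}(\varphi(Z))\|=O(\Lambda^2),\tag{7}$$
with a constant independent of $\varphi$. For a unit vector $b$, let $F=\sum b_n\varphi(Z_n)$ have Wiener chaos components $F_k$. Then
$$\operatorname{Var}F\le\sum_{k=1}^{J-1}EF_k^2+E|\nabla^JF|^2 .$$
For $k<J$, (6) with $S=\nabla F_k$ gives
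$$kEF_k^2=\sum_nb_nE\big[\varphi'(Z_n)\langle\nabla Z_n,\nabla F_k\rangle\big]=O(\Lambda)(kEF_k^2)^{1/2}.$$
Hence $EF_k^2=O(\Lambda^2)$.

For the last term, expand $\langle\nabla^J\varphi(Z_n),\nabla^J\varphi(Z_m)\rangle$ by the chain rule. Its nonzero terms are indexed by pairs of partitions of $\{1,\dots,J\}$ into cells of size at most $D$. The two cells containing the index $1$ cover at most $2D-1$ indices, so some index lies in neither. We thus obtain two disjoint pairs of factors, each consisting of a derivative of $Z_n$ and a derivative of $Z_m$ that share an index.

Contract these two pairs first, and bound the remaining contraction by the product of the Euclidean norms. Let $Q_{nm}$ be the sum of $|\nabla^aZ_n\cdot\nabla^{a'}Z_m|^2$ over $1\le a,a'\le D$ and all contractions. Hölder's inequality and norm equivalence give
$$\big|E\langle\nabla^J\varphi(Z_n),\nabla^J\varphi(Z_m)\rangle\big|=O(\Lambda^2EQ_{nm}).$$
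By (6), the row and column sums of $(EQ_{nm})$ are $O(1)$. This proves (7).

For odd polynomials $e$, the lemma follows by expanding in Hermite polynomials and applying Lemma III.2. The linear term is controlled by $\|\operatorname{Cov}Z\|^{1/2}\le1+2\sqrt K/\rho+o(1)$.

For general $e$, choose an odd polynomial $p$ that approximates $e$ and its first $J$ derivatives in Gaussian $L^4$. By Lemma III.2 a), the quantity $\Lambda$ for $\varphi=e-p$ converges to its Gaussian value, which can be made arbitrarily small. Now apply (7). ■

*Proof of Theorem III.1:* We first obtain exact marginals and approximate covariances, and then remove the covariance error.

Let $T_b$ be $T$ clipped to $[-b,b]$, where $b$ is finite and $0<b\le\operatorname{ess\,sup}T$. For $0<a<1$, set
$$f(z)=a\,E\,T_b\big(az+\sqrt{1-a^2}\,G\big).$$
This function is odd and smooth, with bounded derivatives. The Hermite expansion of $T(z)-\rho z$ involves only $H_3,H_5,\dots$, and its squared norm is $1-\rho^2$. Given $\tau$, we can therefore choose $a$, $b$ and $g$ so that
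$$e(z)=f(z)-\rho z-\sqrt{1-\rho^2}\,g(z)\quad\text{satisfies}\quad\|e\|_\gamma\le\tau .$$

For $0\le t\le ab$, Jensen's inequality gives
$$E(f(G)-t)_+\le E(aT_b(G)-t)_+<E(T(G)-t)_+ .$$
By compactness and Lemma III.2 a), the outer inequality persists with $Z_n$ in place of $G$ on the left, once $\eta$ is small. For $t>ab$ the left side vanishes, and negative $t$ follows by symmetry.

Strassen's theorem now gives a kernel, depending only on the law of $f(Z_n)$, that produces $X_n\sim\nu$ with conditional mean $f(Z_n)$. Apply these kernels independently given $Z$. Then $\operatorname{Cov}(X)$ has unit diagonal and agrees with $\operatorname{Cov}(f(Z))$ off the diagonal.

By (4), $f(Z)=(\Theta+\Sigma)Y+e(Z)$. Let $w$ be a unit vector. By (2) and Lemmas III.2 and III.3, the standard deviation of $\langle w,f(Z)\rangle$ differs from $|M^{\mathsf T}w|$ by at most
$$\zeta=(5+2\sqrt K/\rho)\tau$$
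when $\eta$ is small. The required $\eta$ is uniform in $C$, since the lemmas hold along every sequence. Removing a diagonal at most doubles the norm, so
$$\|\operatorname{Cov}(X)-C\|\le2\zeta(2\sqrt K+\zeta).\tag{8}$$

Let $h(r)$ be the covariance of $T(G)$ and $T(G')$ when $G,G'$ are jointly standard normal with correlation $r$. It is analytic near zero, with $h(0)=0$ and $h'(0)=\rho^2$. Write its local inverse as $\sum_{k\ge1}c_kx^k$. Choose $\epsilon_0>0$ within the range of this inversion, with $\sum|c_k|\epsilon_0^k<1$. Now fix $\tau$, depending only on $\nu,\delta,K$, so that the right side of (8) is at most $\delta\epsilon_0$. The matrix
$$B=\frac{1-\delta}{\delta}\big(C-\operatorname{Cov}(X)\big)$$
has zero diagonal and norm at most $\epsilon_0$. Its $k$th entrywise power $B^{\circ k}$ has norm at most $\epsilon_0^k$, so $I+\sum c_kB^{\circ k}$ is a correlation matrix. Applying $T$ to a Gaussian vector with this covariance gives a field $X'$ with marginals $\nu$ and covariance $I+B$.

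Toss one coin before the first vertex. Output $X$ with probability $1-\delta$, and $X'$ otherwise. The result has marginals $\nu$ and covariance exactly $(1-\delta)C+\delta I$.

The law of $X_1,\dots,X_n$ depends only on $C[n]$. Hence so do $B[n]$ and the law of $X_1',\dots,X_n'$. The hypotheses on $C$ pass to leading corners, so this is a one-pass rule. ■

**Remark III.2.** *For fair signs the kernel is $P(X_n=1\mid Z)=(1+f(Z_n))/2$. Given $M$ and the layers, a sample of $X$ then takes $O(N^2)$ operations and satisfies (8). The exact correction uses $\operatorname{Cov}(X)$, and we do not claim that this can be computed efficiently. Nor do we claim the full marginality or permutation properties of [1] for this rule.*

## IV. Threshold Property

Put $\psi(z)=\int_0^zT(y)\,dy$ and $\Psi(s)=E\psi(\sqrt s\,G)$.

**Definition IV.1.** *The marginal $\nu$ satisfies the **tangent condition** if, for some constant $c$, we have $\Psi(s)\le\Psi(1)+c(s-1)$ for all $s\ge0$.*

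**Example IV.1.** *For fair signs, $\Psi(s)=\sqrt{2s/\pi}$ is concave. For the uniform law, $\Psi'(s)=\sqrt{3/(2\pi(1+s))}$ is decreasing, and $\rho^2=3/\pi$. Both satisfy the condition.*

Let $\Gamma_k$ be a standard Gaussian vector in $\mathbb R^k$, and put $\rho_k=\rho\sqrt k/E|\Gamma_k|$. Then $\rho_k\to\rho$.

**Theorem IV.1.** *Suppose $\nu$ satisfies the tangent condition. For $2\le N<d$, the domain $\mathcal D$ of every one-pass rule satisfies*
$$P_{N,d}(\mathcal D)\le\prod_{n=2}^NP_{N,d}(R_n\le\rho_{n-1}).$$

*Proof:* Put $k=n-1$ and fix a nonsingular $C[k]\in\mathcal D$. The rule has already determined the law of
$$V=M[k]^{-1}(X_1,\dots,X_k)^{\mathsf T},$$
which has covariance $I$. If the extension $C[n]$ lies in $\mathcal D$, then $m_n=E[X_nV]$. So $m_n$ belongs to the closed convex hull $\mathcal K$ of the vectors $E[XV]$, taken over all couplings of $V$ with $X\sim\nu$. This set lies in the unit ball and depends only on $C[k]$.

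Let $\psi^*$ be the convex conjugate of $\psi$. We have $xy\le\psi^*(x)+\psi(y)$, with equality when $x=T(y)$. Hence $E\psi^*(X)=\rho-\Psi(1)$, and the support function of $\mathcal K$ satisfies
$$h_{\mathcal K}(w)\le\rho-\Psi(1)+E\psi(\langle w,V\rangle).$$
Take $w=\Gamma_k/\sqrt k$, independent of $V$. Since $E|V|^2=k$, the tangent condition gives
$$Eh_{\mathcal K}(\Gamma_k/\sqrt k)\le\rho-\Psi(1)+E\Psi(|V|^2/k)\le\rho .$$
By homogeneity, the spherical average of $h_{\mathcal K}$ is at most $\rho_k$. Urysohn's inequality shows that $\mathcal K$ has no more volume than the ball of radius $\rho_k$.

The row $m_n$ is independent of $C[k]$ and has a radially nonincreasing density. Therefore
$$P(m_n\in\mathcal K\mid C[k])\le P(R_n\le\rho_k).$$
Multiplying over $n$ completes the proof. ■

The next theorem gives the matching lower bound, with no shrinkage.

**Theorem IV.2.** *Let $\nu$ be symmetric and non-Gaussian with unit variance, and let $0<r<\rho$. Some one-pass rule satisfies*
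$$P_{N,d}\big(\mathcal D\ \big|\ \max_nR_n\le r\big)\to1\quad\text{as }d\to\infty,$$
*uniformly in $N<d$.*

*Proof:* We work under the conditional law. The rows $m_n$ remain independent and spherically symmetric. Their lengths become stochastically smaller, so (1) still holds.

Suppose each $w_k\in\mathbb R^k$, padded with zeros, is determined by $C[k]$. Suppose also that the matrix with columns $w_k$ always has norm at most $2$. On an interval of $\ell$ vertices, let $A$ be the strictly lower triangular matrix with entries $A_{uk}=\langle m_u,w_k\rangle$. For unit vectors $x,y$,
$$x^{\mathsf T}Ay=\sum_ux_u\Big\langle m_u,\sum_{k<u}y_kw_k\Big\rangle .$$
Successive conditioning and (1) show that this sum is sub-Gaussian with variance parameter $4/d$. A union bound over two $\frac14$-nets gives
$$P(\|A\|>t)\le81^{\ell}e^{-dt^2/32}.\tag{9}$$
Split the vertices into at most $L$ intervals of length at most $\lceil d/L\rceil$, where $L\ge150/t^2$ is fixed. By (9), all their matrices have norm at most $t$ with probability tending to one.

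First let the $w_k$ be the coordinate vectors. Applying (9) to the whole vertex set with $t=13$ gives $\|M\|\le14$ with probability tending to one. Next use intervals with $t=\frac12\sqrt{1-r^2}$. Since $M_{nn}\ge2t$, each diagonal block of $M$ then has an inverse of norm at most $1/t$. Block forward substitution bounds $\|M^{-1}\|$ by a constant. So there is a $\lambda>0$, depending only on $r$, such that the spectrum of $C$ lies in $[2\lambda,196]$ with probability tending to one.

Choose $0<\delta\le\min(\lambda,\frac12)$ so small that
$$r^2\,\frac{1+\delta/\lambda}{1-\delta}\le\rho^2.\tag{10}$$
We will apply Theorem III.1, with $K=400$, to $C'=(C-\delta I)/(1-\delta)$.

Let $C-\delta I=\widetilde M\widetilde M^{\mathsf T}$ be the Cholesky factorization, and let $w_k$ now be the columns of the upper triangular matrix $U=M^{\mathsf T}\widetilde M^{-\mathsf T}$. Column $k$ depends only on $C[k]$. We have
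$$\widetilde M=MU-\delta\widetilde M^{-\mathsf T},\qquad U^{\mathsf T}U=I+\delta\widetilde M^{-1}\widetilde M^{-\mathsf T}.$$
Hence $\widetilde M_{uk}=\langle m_u,w_k\rangle$ for $k<u$, and $\|U\|^2\le1+\delta/\lambda$. To make the norm bound hold always, set $w_k=0$ from the first $k$ at which $C[k]$ has an eigenvalue below $2\lambda$. With probability tending to one, this changes nothing.

By (10), all multiple correlations of $C'$ are at most $\rho$. Take $\tau$ from Theorem III.1. Then (9) with $t=\tau/2$ gives the layer condition for a fixed $L$, and this $L$ determines $\eta$. Finally, for $v<u$,
$$\sum_{k\le n}\widetilde M_{uk}\widetilde M_{vk}=\Big\langle m_u,\sum_{k\le\min(n,v)}\widetilde M_{vk}w_k\Big\rangle .$$
The second vector is determined by $C[v]$ and has length at most $2$; we take it to be zero if $C[v]$ has an eigenvalue below $2\lambda$. By (1), the inner product exceeds $\eta/2$ in absolute value with probability at most $2e^{-d\eta^2/32}$. There are at most $d^3$ triples $(u,v,n)$.

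So $C'$ is $(400,L,\tau,\eta)$-diffuse with probability tending to one. On that event the rule of Theorem III.1 matches $(1-\delta)C'+\delta I=C$. ■

**Corollary IV.1.** *Let $\nu$ be symmetric and non-Gaussian with unit variance, and suppose it satisfies the tangent condition. Let $p_{N,d}$ be the supremum of $P_{N,d}(\mathcal D)$ over all one-pass rules. Let $d\to\infty$ with $N<d$ and $N/d\to\alpha\in(0,1]$.*

a) *If $\alpha<\rho^2$, then $p_{N,d}\to1$.*

b) *If $\alpha>\rho^2$, then*
$$\frac{\log p_{N,d}}{d^2}\to-\frac12\int_{\rho^2}^{\alpha}\Big(t\log\frac t{\rho^2}+(1-t)\log\frac{1-t}{1-\rho^2}\Big)dt<0.$$

c) *The supremum, over one-pass rules, of the volume fraction of $N\times N$ correlation matrices in the domain is*
$$\exp\Big\{-\big(\rho^2-1-\log\rho^2+o(1)\big)\frac{N^2}4\Big\}.$$

*Proof:* a) Choose $r$ with $\alpha<r^2<\rho^2$. The Beta tails $P(R_n>r)$ are exponentially small in $d$, uniformly in $n\le N$. The conditioning event in Theorem IV.2 therefore has probability tending to one.

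b) Fix $0<r<1$ and let $n/d\to t\in(0,1)$. Laplace's method for the Beta law gives
$$\frac1d\log P(R_n\le r)\to-\frac12\Big(t\log\frac t{r^2}+(1-t)\log\frac{1-t}{1-r^2}\Big)1_{\{t>r^2\}}.$$
The density of $m_n$ is radially nonincreasing, so $P(R_n\le r)\ge r^{n-1}$. We may thus sum over $n$ by bounded convergence. Theorem IV.2 gives the lower bound on letting $r\uparrow\rho$. Theorem IV.1 gives the upper bound on letting $r\downarrow\rho$, after dropping the finitely many factors with $\rho_{n-1}>r$.

c) Take $d=N+1$ in b). The integral from $\rho^2$ to $1$ equals $\frac12(\rho^2-1-\log\rho^2)$. ■

**Remark IV.1.** *Under the tangent condition, the bound $R_n\le\rho$ in Theorem III.1 is optimal. If that theorem held with some $\rho'\in(\rho,1)$, the proof of Theorem IV.2 would work for every $r<\rho'$. This would contradict Corollary IV.1 b).*

**Remark IV.2.** *The upper bounds need some condition on $\nu$. Multiply a field of fair signs by a single independent variable that equals $p^{-1/2}$ with probability $p$ and zero otherwise. The covariances are unchanged, so the new marginal can be simulated for all $\alpha<2/\pi$. Yet its $\rho$ tends to zero as $p\to0$.*

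**Example IV.2.** *Consider fair signs under $P_{N,d}$ with $N/d\to\alpha\in(0,1)$.*

*With uniform auxiliary pmfs, the quick simulation field of [1] has law $2^{-N}(1+\sum_{u<v}C_{uv}x_ux_v)$. By hypercontractivity, a nonnegative quadratic of mean one on the cube has bounded variance. Since $\sum_{u<v}C_{uv}^2\to\infty$ in probability, that algorithm fails for every $\alpha>0$.*

*The Gaussian copula needs the matrix with entries $\sin(\pi C_{uv}/2)$ to be positive semidefinite. The off-diagonal entries of $C$ tend to zero uniformly and its rows have bounded length, so this matrix is $I+\frac\pi2(C-I)+o(1)$ in norm. The least eigenvalue of $C$ tends to $(1-\sqrt\alpha)^2$ by [22]. The threshold for the Gaussian copula is therefore $(1-\sqrt{1-2/\pi})^2\approx0.158$.*

*Error feedback succeeds for all $\alpha<2/\pi$, and no one-pass rule succeeds for larger $\alpha$. Applying this to the corners of a uniformly random $N\times N$ correlation matrix shows that one-pass simulation can complete $(2/\pi+o(1))N$ vertices and no more, although by [9] the whole matrix is feasible with probability tending to one.*
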